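# Convergence of the shrinkage-and-smoothing Cholesky estimator: a short proof under a corrected tuning condition

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62H12, 62J07; secondary 62F12

**Keywords:** Basic inequality; Covariance matrix estimation; Modified Cholesky decomposition; Shrinkage; Smoothing

## Abstract

Liang, Dai and Jin (2026) stated the Frobenius rates $\sqrt{s\log(p)/n}$ and $\sqrt{p\log(p)/n}$ for the modified Cholesky factors of a local minimizer of a likelihood with shrinkage and smoothing penalties. Here the data are Gaussian, the covariance eigenvalues are bounded away from zero and infinity, $s$ counts the nonzero Cholesky coefficients, and $(s+p)\log(p)/n\to0$. We give a short proof, based on replacing one row of the estimate by the true row. It applies to the tuning that their proof uses, a shrinkage parameter equal to a large multiple of $\sqrt{\log(p)/n}$. Their statement prints the order $\log(p)/n$ instead, and in that form it is false. We show that, with the printed tuning, the rates hold if and only if $p^2=O(s\log p)$.

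## 1. Introduction

A covariance matrix with many rows is hard to estimate without regularization, and the regularized estimate must remain positive definite. For ordered variables, the modified Cholesky decomposition (MCD) of Pourahmadi [1] removes this constraint. Successive regressions of the coordinates of a centred vector with covariance matrix $\boldsymbol\Sigma$ give

$$y_t=\sum_{j<t}\phi_{tj}y_j+\varepsilon_t,\qquad \mathbf T\boldsymbol\Sigma\mathbf T^\top=\mathbf D. \tag{1}$$

The matrix $\mathbf T$ is unit lower triangular with entries $-\phi_{tj}$ below the diagonal, and the diagonal matrix $\mathbf D$ holds the residual variances. Huang et al. [2] put an $L_1$ penalty on the $\phi_{tj}$, and Tai [3] added a penalty that smooths the subdiagonals of $\mathbf T$.

Frobenius rates for sparse penalized likelihood were obtained by Rothman et al. [4] for the precision matrix, and by Lam and Fan [5], who also treat the MCD without smoothing. Liang, Dai and Jin [6] considered both penalties, and theirs is the only argument we know for this estimator. Following Kang and Deng [7] and Jiang [8], they perturb $\mathbf T$ and $\mathbf D$ together. They split the change in the objective into five terms, one of which is split into three more. The bounds on the log-determinant and trace terms are quoted from [8], and the smoothing term is handled by a case analysis on signs.

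We use a single comparison instead. Keep the estimated $\mathbf D$, and replace one row of the estimated $\mathbf T$ by the true row. The log-determinant cancels, and what remains is the basic inequality for one lasso regression. It bounds the error of that row, and both rates follow by summation. The only outside result needed is the standard bound on the singular values of a Gaussian matrix [9].

Theorem 1 of [6] cannot be proved as printed. It assumes a shrinkage parameter of order $\log(p)/n$, whereas its proof takes a large multiple of $\sqrt{\log(p)/n}$. Under the model assumptions of [6], we prove both rates for the latter choice. For the former, we prove them when $p^2=O(s\log p)$, where $s$ is the number of nonzero true coefficients, and show that the rate for $\mathbf T$ fails otherwise.

The ingredients have precedents. The basic inequality is standard for the lasso [10]. Viewing a joint estimate of coefficients and variance as a lasso with a data-dependent penalty level is familiar from Sun and Zhang [11]. Hebiri and van de Geer [12] treat a quadratic smoothing penalty as additional noise. Measuring only the noise in excess of the penalty level comes from soft thresholding [13] and is used for the lasso in [14]. Yu and Bien [15] analyse a Cholesky factor row by row, for a convex objective that separates over rows. The present objective is neither convex nor separable, and our observation is that a one-row comparison still suffices.

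For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $L_1$ norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $x_+=\max(x,0)$ and

$$r_n=\sqrt{\log(p)/n},$$

where $p\ge2$ may depend on $n$.

Section 2 defines the estimator, Section 3 states the rates, and Section 4 examines the printed tuning condition. Section 5 concludes, and the appendices contain the proofs.

## 2. Regularized estimation of the covariance matrix

Let $\boldsymbol y_1,\dots,\boldsymbol y_n$ be independent $N_p(\mathbf 0,\boldsymbol\Sigma_0)$ vectors, and let $\mathbf S=n^{-1}\sum_i\boldsymbol y_i\boldsymbol y_i^\top$. Write $\boldsymbol a_t^\top$ for row $t$ of $\mathbf T$, and $d_t>0$ for the diagonal entries of $\mathbf D$. The objective is

$$Q(\mathbf T,\mathbf D)=\sum_{t=1}^p\Big(\log d_t+\frac{\boldsymbol a_t^\top\mathbf S\boldsymbol a_t}{d_t}\Big)+\lambda_{sk}\sum_{j<t}|\phi_{tj}|+\lambda_{sm}R(\mathbf T), \tag{2}$$

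where

$$R(\mathbf T)=\sum_{t=2}^{p-2}\sum_{j=1}^{t-1}\big(\phi_{t+2,t+2-j}-2\phi_{t+1,t+1-j}+\phi_{t,t-j}\big)^2 .$$

The tuning parameters are nonnegative and may depend on the data.

This is the normalization used in Appendix B of [6]. Equation (5) of that paper multiplies the likelihood part by $n$, which amounts to dividing both tuning parameters by $n$.

## 3. Theoretical results

The model assumptions are those of [6].

**A1:** $\boldsymbol\Sigma_0$ has the MCD $\mathbf T_0\boldsymbol\Sigma_0\mathbf T_0^\top=\mathbf D_0$.

**A2:** $\mathbf T_0$ has $s$ nonzero entries below the diagonal, and $(s+p)r_n^2\to0$.

**A3:** The eigenvalues of $\boldsymbol\Sigma_0$ lie in $(1/h,h)$ for a constant $h>1$.

**Remark 1.** Theorem 1 of [6] asserts the rates (4) below under A1–A3 and $\lambda_{sk},\lambda_{sm}=O_p(r_n^2)$. The last step of its proof sets $\lambda_{sk}=K_{sk}r_n$, where $K_{sk}$ must exceed a constant depending on the permitted failure probability.

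**Remark 2.** A true row $\boldsymbol a_{0t}$ has an entry equal to one, and the residual variance $d_{0t}$ is at most the variance of $y_t$. Thus $1/h\le\|\boldsymbol a_{0t}\|^2/h\le\boldsymbol a_{0t}^\top\boldsymbol\Sigma_0\boldsymbol a_{0t}=d_{0t}\le h$, and so

$$\|\boldsymbol a_{0t}\|\le h,\qquad 1/h\le d_{0t}\le h. \tag{3}$$

**Theorem 1.** *In the Gaussian model of Section 2, assume A1–A3 and $\lambda_{sk},\lambda_{sm}=O_p(r_n)$. Suppose that one of the following holds:*

*(a) for a constant $K\ge2$, we have $\lambda_{sk}\ge6Kh^2r_n+64h\lambda_{sm}$ with probability tending to one;*

*(b) $\lambda_{sm}=O_p(r_n^2)$ and $p^2=O(s\log p)$.*

*If $s\ge1$, there is a pair $(\hat{\mathbf T},\hat{\mathbf D})$ that is a local minimizer of (2) with probability tending to one and satisfies*

$$\|\hat{\mathbf T}-\mathbf T_0\|_F=O_p\big(\sqrt{s\log(p)/n}\big),\qquad \|\hat{\mathbf D}-\mathbf D_0\|_F=O_p\big(\sqrt{p\log(p)/n}\big). \tag{4}$$

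*If $s=0$ and (a) holds, the same is true with the first rate read as $\Pr(\hat{\mathbf T}\ne\mathbf T_0)\le p^{2-K^2/2}+o(1)$.*

**Proof.** See Appendix A. □

Condition (a) covers the tuning used in the proof in [6]: it holds for $\lambda_{sk}=K_{sk}r_n$ with any $K_{sk}>12h^2$ and $\lambda_{sm}=O_p(r_n^2)$. It also permits smoothing of the larger order $r_n$. The bound for $s=0$ tends to zero if $p\to\infty$ and $K>2$. For any $p$, it is eventually below a prescribed level once $K$ is large, as in Remark 1.

The rates pass to $\hat{\boldsymbol\Sigma}=\hat{\mathbf T}^{-1}\hat{\mathbf D}(\hat{\mathbf T}^\top)^{-1}$ and its inverse.

**Theorem 2.** *Under the assumptions of Theorem 1, including (a) or (b), both $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|_F$ and $\|\hat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Sigma_0^{-1}\|_F$ are $O_p\big(\sqrt{(s+p)\log(p)/n}\big)$.*

**Proof.** See Appendix A. □

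## 4. Illustration of the tuning condition

Case (b) proves the statement printed in [6] when $p^2=O(s\log p)$. The next result, which is not used in the proofs of the theorems, shows that this restriction is necessary.

**Proposition 1.** *In the Gaussian model of Section 2, assume A1–A3 and $\lambda_{sk},\lambda_{sm}=O_p(\log(p)/n)$. For all large $n$, with probability at least $1/2$, every local minimizer of (2) satisfies*

$$\|\hat{\mathbf T}-\mathbf T_0\|_F\ge\min\Big(1,\frac{p}{64h^2\sqrt n}\Big).$$

*Hence the first rate in (4) is possible only if $p^2=O(s\log p)$.*

**Proof.** See Appendix B. □

Dividing the tuning parameters by $n$ preserves the hypothesis, so the proposition applies to both normalizations in [6].

For example, take the AR(1) matrix $\boldsymbol\Sigma_0=(\rho^{|i-j|})$ with fixed $0<\rho<1$, and let $p=\lceil\sqrt n\rceil$. Then $s=p-1$ and the eigenvalues lie between $(1-\rho)/(1+\rho)$ and its reciprocal, so A1–A3 hold. With the printed tuning, the error in $\mathbf T$ is at least $1/(64h^2)$ with probability at least $1/2$, and no local minimizer is consistent in Frobenius norm. With the tuning of Theorem 1(a), the error is $O_p(n^{-1/4}\sqrt{\log n})$.

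## 5. Conclusion and discussion

Under A1–A3 and the corrected tuning, both rates come from one inequality for a single row. No expansion in $\mathbf D$ is needed. The smoothing penalty enters only through a bound on its partial derivatives, so nothing is assumed about the smoothness of $\mathbf T_0$.

Working by rows also keeps the two rates separate. The argument in [6] checks that the objective increases on a product of two spheres. That set is only part of the boundary of the corresponding product of balls, so the check alone does not locate a minimizer. Here the minimizer exists by compactness, and its two errors are bounded directly.

As in [6], the theorems concern a suitable local minimizer. They do not say that a particular algorithm finds it, or that cross-validation selects parameters satisfying (a).

## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.**

*Step 1: the estimator.* For $p\le n$, the singular values of an $n\times p$ matrix of independent $N(0,1)$ variables lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [9, Theorem II.13]. Apply this to the matrix with rows $\boldsymbol y_i^\top\boldsymbol\Sigma_0^{-1/2}$, taking $x=\sqrt n/8$. Since $p/n\to0$, the event

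$$\mathcal E=\{\text{all eigenvalues of }\mathbf S\text{ lie in }[1/(2h),2h]\}$$

has probability tending to one. The pathwise inequalities below are on $\mathcal E$, and off $\mathcal E$ the estimator may be defined arbitrarily.

Let $\mathcal C$ be the compact convex set of unit lower triangular matrices whose rows have norm at most $2h$. For fixed $\mathbf T$, the objective is minimized at $d_t=\boldsymbol a_t^\top\mathbf S\boldsymbol a_t$. Hence $Q$ has a minimizer $(\hat{\mathbf T},\hat{\mathbf D})$ subject to $\mathbf T\in\mathcal C$, and

$$\hat d_t=\hat{\boldsymbol a}_t^\top\mathbf S\hat{\boldsymbol a}_t\in[1/(2h),8h^3]. \tag{5}$$

On $\mathcal C$, every second difference in $R$ has absolute value at most $8h$. Each $\phi_{tj}$ occurs in at most three of them, with coefficients $1,-2,1$. Therefore

$$|\partial R/\partial\phi_{tj}|\le64h\quad\text{on }\mathcal C. \tag{6}$$

*Step 2: replacing one row.* Put $\boldsymbol\delta_t=\hat{\boldsymbol a}_t-\boldsymbol a_{0t}$, which vanishes in the coordinates $j\ge t$. For $j<t$, define the noise and its excess over the shrinkage level by

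$$g_{tj}=(\mathbf S\boldsymbol a_{0t})_j,\qquad w_{tj}=\big(4h|g_{tj}|+64h\lambda_{sm}-\lambda_{sk}\big)_+ .$$

Set both to zero for $j\ge t$. They form matrices $\mathbf G$ and $\mathbf W$, with rows $\boldsymbol g_t^\top$ and $\boldsymbol w_t^\top$.

Replace row $t$ of $\hat{\mathbf T}$ by the true row, and keep $\hat{\mathbf D}$. By (3) the new matrix lies in $\mathcal C$, so $Q$ does not decrease. With (6), this gives

$$\frac{\boldsymbol\delta_t^\top\mathbf S\boldsymbol\delta_t+2\boldsymbol g_t^\top\boldsymbol\delta_t}{\hat d_t}\le\lambda_{sk}\big(\|\boldsymbol a_{0t}\|_1-\|\hat{\boldsymbol a}_t\|_1\big)+64h\lambda_{sm}\|\boldsymbol\delta_t\|_1 .$$

Move the linear term to the right. By (5) and the definition of $w_{tj}$,

$$\frac{\|\boldsymbol\delta_t\|^2}{16h^4}\le\lambda_{sk}\sum_{j<t}\big(|\delta_{tj}|+|a_{0tj}|-|\hat a_{tj}|\big)+\sum_{j<t}w_{tj}|\delta_{tj}|.$$

A term of the first sum is zero if $a_{0tj}=0$, and is at most $2|\delta_{tj}|$ otherwise. Let $s_t$ count the indices $j<t$ with $a_{0tj}\neq0$. The Cauchy–Schwarz inequality yields

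$$\|\boldsymbol\delta_t\|\le16h^4\big(2\lambda_{sk}\sqrt{s_t}+\|\boldsymbol w_t\|\big). \tag{7}$$

*Step 3: the noise.* We have $g_{tj}=n^{-1}\sum_iy_{ij}\varepsilon_{it}$, where the residuals $\varepsilon_{it}=\boldsymbol a_{0t}^\top\boldsymbol y_i$ are $N(0,d_{0t})$ and are independent of the $y_{ij}$ for $j<t$. Conditioning on $y_{1j},\dots,y_{nj}$ shows that

$$g_{tj}=Z_{tj}\sqrt{d_{0t}S_{jj}/n},\qquad Z_{tj}\sim N(0,1). \tag{8}$$

On $\mathcal E$, it follows that $4h|g_{tj}|\le6h^2|Z_{tj}|/\sqrt n$. We do not need the $Z_{tj}$ to be independent.

The standard normal density satisfies $\varphi(x+u)\le e^{-x^2/2}\varphi(u)$ for $x,u\ge0$. Integrating over $u$ gives

$$\Pr(|Z_{tj}|>x)\le e^{-x^2/2},\qquad \mathrm E(|Z_{tj}|-x)_+^2\le e^{-x^2/2}. \tag{9}$$

By the first inequality and a union bound, $\max|g_{tj}|$ and $\max w_{tj}$ are $O_p(r_n)$.

Under (a), with probability tending to one,

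$$w_{tj}\le6h^2n^{-1/2}\big(|Z_{tj}|-K\sqrt{\log p}\big)_+\quad\text{for all }j<t.$$

There are fewer than $p^2$ pairs and $K\ge2$. Hence (9) gives $\|\mathbf W\|_F=O_p(n^{-1/2})$ and $\Pr(\mathbf W\ne\mathbf 0)\le p^{2-K^2/2}+o(1)$.

Under (b), we have $\lambda_{sm}=o_p(n^{-1/2})$, because $(\log p)^2/n\le pr_n^2\to0$. Since $\mathrm EZ_{tj}^2=1$, we get $\|\mathbf W\|_F=O_p(p/\sqrt n)=O_p(\sqrt s\,r_n)$.

*Step 4: the rates.* Since $s_t\le p$, inequality (7) and the entrywise bounds of Step 3 give

$$m:=\max_t\big(\|\boldsymbol\delta_t\|+\|\boldsymbol g_t\|\big)=O_p(\sqrt p\,r_n)=o_p(1).$$

With probability tending to one, every row thus has norm at most $h+m<2h$. The constraint is then inactive, and $(\hat{\mathbf T},\hat{\mathbf D})$ is a local minimizer of (2).

Taking the Euclidean norm over $t$ in (7), we obtain

$$\|\hat{\mathbf T}-\mathbf T_0\|_F\le16h^4\big(2\lambda_{sk}\sqrt s+\|\mathbf W\|_F\big). \tag{10}$$

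By Step 3, this proves the assertions about $\hat{\mathbf T}$, for $s\ge1$ and for $s=0$. In both cases the right side is $o_p(1)$.

Finally, (5) gives

$$\hat d_t-d_{0t}=\Big(\frac1n\sum_i\varepsilon_{it}^2-d_{0t}\Big)+\big(\boldsymbol\delta_t^\top\mathbf S\boldsymbol\delta_t+2\boldsymbol g_t^\top\boldsymbol\delta_t\big).$$

The first term has second moment $2d_{0t}^2/n\le2h^2/n$. The second has absolute value at most $2hm\|\boldsymbol\delta_t\|$. Therefore

$$\|\hat{\mathbf D}-\mathbf D_0\|_F\le O_p(\sqrt{p/n})+2hm\|\hat{\mathbf T}-\mathbf T_0\|_F=O_p(\sqrt p\,r_n).\qquad\square$$

**Proof of Theorem 2.** By A1, A3 and (3), we have $\|\mathbf T_0\|^2\le h\|\mathbf D_0\|\le h^2$ and $\|\mathbf T_0^{-1}\|^2\le h\|\boldsymbol\Sigma_0\|\le h^2$. Thus the singular values of $\mathbf T_0$ and $\mathbf D_0$ lie in $[1/h,h]$. Steps 3 and 4 above show that

$$e_n:=\|\hat{\mathbf T}-\mathbf T_0\|_F+\|\hat{\mathbf D}-\mathbf D_0\|_F=O_p(\sqrt{s+p}\,r_n)=o_p(1).$$

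So, with probability tending to one, the singular values of $\hat{\mathbf T}$ and $\hat{\mathbf D}$ lie in $[1/(2h),2h]$.

In the products $\mathbf T^{-1}\mathbf D(\mathbf T^\top)^{-1}$ and $\mathbf T^\top\mathbf D^{-1}\mathbf T$, replace the true factors by their estimates one at a time. Use $\mathbf A^{-1}-\mathbf B^{-1}=\mathbf A^{-1}(\mathbf B-\mathbf A)\mathbf B^{-1}$ and $\|\mathbf{ABC}\|_F\le\|\mathbf A\|\|\mathbf B\|_F\|\mathbf C\|$. Each of the three replacements changes the product by at most $(2h)^4e_n$ in Frobenius norm, which gives both rates. □

## Appendix B. Proof of Proposition 1

We keep the notation of Appendix A and work on $\mathcal E$. Let $(\hat{\mathbf T},\hat{\mathbf D})$ be any local minimizer with $\|\hat{\mathbf T}-\mathbf T_0\|_F\le1$. Then $\hat{\mathbf T}\in\mathcal C$, and stationarity in $d_t$ gives (5). Both one-sided directional derivatives of $Q$ in each $\phi_{tj}$ are nonnegative. With (5) and (6), this implies

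$$|g_{tj}+(\mathbf S\boldsymbol\delta_t)_j|=|(\mathbf S\hat{\boldsymbol a}_t)_j|\le\eta:=4h^3(\lambda_{sk}+64h\lambda_{sm}),\qquad j<t.$$

Here $\eta=o_p(n^{-1/2})$, since $(\log p)^2/n\to0$. Taking the Euclidean norm over all pairs $j<t$ gives

$$\|\mathbf G\|_F\le2h\|\hat{\mathbf T}-\mathbf T_0\|_F+p\eta. \tag{11}$$

Next, $\Pr(|Z_{tj}|<1/4)<1/5$. By Markov's inequality, with probability at least $3/5$, at least half of the $p(p-1)/2$ variables $|Z_{tj}|$ are $1/4$ or more. Their number is then at least $p^2/8$. On $\mathcal E$, (3) and (8) give $|g_{tj}|\ge|Z_{tj}|/(h\sqrt{2n})$. Hence, with probability at least $3/5-o(1)$, the event $\mathcal E$ occurs and

$$\|\mathbf G\|_F\ge\frac{p}{16h\sqrt n},\qquad \eta\le\frac1{32h\sqrt n}.$$

This event does not depend on the local minimizer. On it, (11) gives $\|\hat{\mathbf T}-\mathbf T_0\|_F\ge p/(64h^2\sqrt n)$, which proves the lower bound.

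If the first rate in (4) holds, the lower bound forces $\min\{1,p/(64h^2\sqrt n)\}=O(\sqrt s\,r_n)$. Since $\sqrt s\,r_n\to0$ by A2, it follows that $p^2=O(s\log p)$. □

## References

[1] M. Pourahmadi, Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation, Biometrika 86 (1999) 677–690.

[2] J.Z. Huang, N. Liu, M. Pourahmadi, L. Liu, Covariance matrix selection and estimation via penalised normal likelihood, Biometrika 93 (2006) 85–98.

[3] W. Tai, Regularized Estimation of Covariance Matrices for Longitudinal Data through Smoothing and Shrinkage (Ph.D. thesis), Columbia University, 2009. Cited as described in [6].

[4] A.J. Rothman, P.J. Bickel, E. Levina, J. Zhu, Sparse permutation invariant covariance estimation, Electron. J. Stat. 2 (2008) 494–515.

[5] C. Lam, J. Fan, Sparsistency and rates of convergence in large covariance matrix estimation, Ann. Statist. 37 (2009) 4254–4278.

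[6] Y. Liang, D. Dai, S. Jin, On convergence of regularized covariance estimator based on modified Cholesky decomposition, J. Multivariate Anal. 212 (2026) 105553.

[7] X. Kang, X. Deng, On variable ordination of Cholesky-based estimation for a sparse covariance matrix, Canad. J. Statist. 49 (2021) 283–310.

[8] X. Jiang, Joint Estimation of Covariance Matrix via Cholesky Decomposition (Ph.D. thesis), National University of Singapore, 2012. Cited as described in [6].

[9] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[10] P.J. Bickel, Y. Ritov, A.B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705–1732.

[11] T. Sun, C.-H. Zhang, Scaled sparse linear regression, Biometrika 99 (2012) 879–898.

[12] M. Hebiri, S. van de Geer, The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods, Electron. J. Stat. 5 (2011) 1184–1226.

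[13] D.L. Donoho, I.M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994) 425–455.

[14] T. Sun, C.-H. Zhang, Sparse matrix inversion with scaled Lasso, J. Mach. Learn. Res. 14 (2013) 3385–3418.

[15] G. Yu, J. Bien, Learning local dependence in ordered data, J. Mach. Learn. Res. 18 (42) (2017) 1–60.
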